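# A DIRECT PROOF OF HOMEM-DE-MELLO'S THEOREM ON RATES OF CONVERGENCE UNDER NON-I.I.D. SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sample average approximations of a stochastic program with a compact feasible set and a Lipschitz integrand. Homem-de-Mello showed that, if the estimators of the objective at each point and the estimator of the mean Lipschitz constant converge exponentially fast, then so do the optimal solutions, however dependent the sample may be. We prove this theorem, including its formulas for the constants, with one finite cover and one chain of inequalities. Neither uniform convergence of the objective nor a stability theorem for minimizers is used. We also give short proofs of the companion results on exact solutions and optimal values, which concern finite feasible sets and piecewise linear problems on polytopes with finitely many scenarios.

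**Key words.** Stochastic optimization, sample average approximation, dependent sampling, exponential convergence, Lipschitz optimization.

## 1. Introduction

Consider the stochastic program

$$\min_{x\in X}\ \{g(x):=\mathbb E[G(x,\xi)]\}, \tag{1.1}$$

where $X\subset\mathbb R^n$ is nonempty, $\xi$ is a random vector in $\mathbb R^s$, and $G(x,\xi)$ is integrable for each $x\in X$. A sample $\xi^1,\dots,\xi^N$ from the distribution of $\xi$ gives the approximating problem

$$\min_{x\in X}\ \Big\{\hat g_N(x):=\frac1N\sum_{j=1}^N G(x,\xi^j)\Big\}. \tag{1.2}$$

We write $S^*$ and $\nu^*$ for the solution set and optimal value of (1.1), and $S_N$ and $\hat\nu_N$ for those of (1.2). The sample points may be dependent, as they are in Latin hypercube and randomized quasi-Monte Carlo sampling.

Exponential bounds on the probability that a solution $\hat x_N$ of (1.2) is far from $S^*$ go back to [3, 5]. Homem-de-Mello [4] showed that such bounds can be inherited from pointwise ones, whatever the sampling scheme. We take his Theorem 2.3, which treats Lipschitz problems on compact sets, as the main theorem of that paper.

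The proof in [4] has two stages. First, a net with a calibrated mesh and a three-term error decomposition give an exponential bound for $\sup_X|\hat g_N-g|$. Then a quoted stability result turns uniform closeness of the objectives into closeness of the solutions. Uniform bounds, including one-sided ones, are also the subject of [11, 15, 16], and the recent theory in [7] likewise derives its rates from the uniform error. For i.i.d. samples, the textbook argument [9, §5.3.2] instead restricts the problem to a net, applies a theorem for finite problems, and transfers the conclusion back to $X$.

In this paper we avoid both the uniform bound and the auxiliary finite problem. A Lipschitz function has no minimizer near a point at which its value is visibly too high. Finitely many such neighborhoods cover the points far from $S^*$, and each of them is controlled by three of the estimators in the hypotheses. This observation is the entire proof.

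The ingredients are classical. Covering the nonoptimal points by finitely many neighborhoods and comparing each with one optimal point is Wald's method [14]. Wald applies a law of large numbers to the extremum of the integrand over each neighborhood, and the hypotheses of [4] give no estimate for those variables. We use instead the exclusion balls of Lipschitz global optimization, due to Piyavskii [8] and Shubert [12]; see [2] for inexact function values. Our contribution is to combine the two into a proof of the theorem of [4] that is simpler than those known to us and loses nothing in the constants.

Section 2 contains that proof, followed by proofs of the other general rate theorems of [4]. Section 3, which is not needed for any of them, compares the constants with the original ones. Section 4 concludes.

## 2. Rates of convergence

We keep the names of the assumptions in [4]. Each $\xi^j$ has the distribution of $\xi$, and nothing else is assumed about their joint law. The point $\hat x_N$ is any measurable selection from $S_N$.

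### 2.1. Optimal solutions

The probabilistic hypothesis concerns one feasible point at a time.

**Assumption B1.** For each $x\in X$ there are a constant $C_x>0$ and a function $\gamma_x$, positive on $(0,\infty)$, such that

$$P(|\hat g_N(x)-g(x)|\ge t)\le C_xe^{-N\gamma_x(t)}\qquad\text{for all }N\ge1,\ t>0.$$

#### 2.1.1. Lipschitz problems

**Assumption A2.** The set $X$ is compact, and there is an integrable function $L\ge0$ such that, for almost every $\xi$,

$$|G(x,\xi)-G(y,\xi)|\le L(\xi)\|x-y\|\qquad\text{for all }x,y\in X.$$

Put $\ell:=\mathbb E[L(\xi)]$ and $\hat L_N:=N^{-1}\sum_jL(\xi^j)$. Averaging shows that $g$ is $\ell$-Lipschitz and that $\hat g_N$ is $\hat L_N$-Lipschitz with probability one (w.p.1). In particular, both functions attain their minima.

**Assumption B1$_L$.** There are a constant $C_L>0$ and a function $\gamma_L$, positive on $(0,\infty)$, such that

$$P(|\hat L_N-\ell|\ge t)\le C_Le^{-N\gamma_L(t)}\qquad\text{for all }N\ge1,\ t>0.$$

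Given $\varepsilon>0$, define

$$F:=\{x\in X:\operatorname{dist}(x,S^*)\ge\varepsilon\},\qquad \Delta:=\min_{x\in F}g(x)-\nu^*.$$

The set $F$ is compact and disjoint from $S^*$, so $\Delta>0$. We set $\Delta=\infty$ if $F$ is empty.

**Theorem 2.1** ([4, Theorem 2.3]). *Suppose that A2, B1 and B1$_L$ hold. Let $\varepsilon>0$, and take any $\delta\in(0,3\Delta/2)$. There are points $x_1,\dots,x_r\in X$, which do not depend on the sampling scheme, such that*

$$P(\operatorname{dist}(\hat x_N,S^*)\ge\varepsilon)\le Ke^{-\alpha N}\qquad\text{for all }N\ge1,$$

*where*

$$\alpha=\min\Big(\min_{k\le r}\gamma_{x_k}(\delta/3),\ \gamma_L(\delta/3)\Big),\qquad K=(r+1)\max\Big(\max_{k\le r}C_{x_k},\ C_L\Big).$$

*Proof.* Put $d=\delta/3$ and fix $x_1\in S^*$. Since $2d<\Delta$, each $x\in F$ is the center of a ball

$$B(x):=\{y:\ (\ell+d)\|x-y\|\le g(x)-g(x_1)-2d\} \tag{2.1}$$

of positive radius. By compactness, finitely many of them, $B(x_2),\dots,B(x_r)$, cover $F$.

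Suppose that the $r+1$ estimates $\hat g_N(x_1),\dots,\hat g_N(x_r),\hat L_N$ all have error less than $d$. Then, for every $k$,

$$g(x_k)-g(x_1)-2d\ <\ \hat g_N(x_k)-\hat g_N(x_1)\ \le\ \hat g_N(x_k)-\hat g_N(\hat x_N)\ \le\ (\ell+d)\|x_k-\hat x_N\|. \tag{2.2}$$

So $\hat x_N$ lies in none of the balls, and hence not in $F$. Therefore

$$P(\hat x_N\in F)\le\sum_{k=1}^rP(|\hat g_N(x_k)-g(x_k)|\ge d)+P(|\hat L_N-\ell|\ge d), \tag{2.3}$$

which is at most $Ke^{-\alpha N}$ by B1 and B1$_L$. ∎

#### 2.1.2. Finite and piecewise linear problems

We call a function *piecewise linear* on $X$ if $X$ is a finite union of polytopes on each of which the function is affine. The function need not be convex.

**Assumption A3.** Either (i) $X$ is finite, or (ii) $X$ is a polytope, $\xi$ has finite support, and $G(\cdot,\xi)$ is piecewise linear on $X$ for each value of $\xi$.

**Theorem 2.2** ([4, Theorem 2.6]). *Suppose that A3 and B1 hold. Then there are $K,\alpha>0$ such that*

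$$P(\hat x_N\notin S^*)\le Ke^{-\alpha N}\qquad\text{for all }N\ge1.$$

*The sampling scheme enters $K$ and $\alpha$ only through the constants $C_x$ and the functions $\gamma_x$.*

The theorem follows from the next lemma. Its comparison of finitely many points is the one used for i.i.d. samples in [6, 10], and the reduction to those points is the usual vertex argument of linear programming. It replaces the appeal in [4] to [10, Lemma 2.4]. For exact identification of solutions in more general i.i.d. problems, see [13].

**Lemma 2.3.** *Under A3 there are $d>0$ and $x_1,\dots,x_r\in X$, which do not depend on the sampling scheme, such that w.p.1*

$$\max_{k\le r}|\hat g_N(x_k)-g(x_k)|<d\quad\Longrightarrow\quad S_N\subset S^*. \tag{2.4}$$

*Proof.* The set $X$ is a finite union of polytopes on each of which $g$ and, w.p.1, every $\hat g_N$ are affine. In case (i), take the single points of $X$. In case (ii), intersect the pieces belonging to the finitely many values of $\xi$. In particular, $S^*$ and $S_N$ are nonempty.

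Fix $x_1\in S^*$, let $x_2,\dots,x_r$ be the vertices of these polytopes that are not in $S^*$, and choose $d>0$ with $2d\le g(x_k)-\nu^*$ for all $k\ge2$. The premise of (2.4) gives

$$\hat g_N(x_k)>\nu^*+d>\hat g_N(x_1)\qquad(k\ge2),$$

so every vertex that lies in $S_N$ also lies in $S^*$.

Write any $y\in S_N$ as a convex combination, with positive weights, of vertices of one polytope. Since $\hat g_N$ is affine there and is minimized at $y$, these vertices lie in $S_N$, and hence in $S^*$. Since $g$ is affine there as well, $y\in S^*$. ∎

*Proof of Theorem 2.2.* By the lemma,

$$P(\hat x_N\notin S^*)\le\sum_{k=1}^rP(|\hat g_N(x_k)-g(x_k)|\ge d). \tag{2.5}$$

Take $K=\sum_kC_{x_k}$ and $\alpha=\min_k\gamma_{x_k}(d)$. ∎

Inequalities (2.3) and (2.5) were obtained without any tail assumption, so they also give the asymptotic versions of the two theorems.

**Assumption B1′.** For each $x\in X$ there is a function $\gamma_x$, positive on $(0,\infty)$, such that

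$$\limsup_{N\to\infty}\frac1N\log P(|\hat g_N(x)-g(x)|\ge t)\le-\gamma_x(t)\qquad\text{for all }t>0.$$

**Theorem 2.4** ([4, Theorem 2.8]). *Suppose that B1′ holds.*

1. *Under A2 and B1$_L$, $\ \limsup_N N^{-1}\log P(\operatorname{dist}(\hat x_N,S^*)\ge\varepsilon)<0$ for every $\varepsilon>0$.*
2. *Under A3, $\ \limsup_N N^{-1}\log P(\hat x_N\notin S^*)<0$.*

*Proof.* For a sum of a fixed finite number of nonnegative sequences, $\limsup N^{-1}\log$ of the sum is the largest of the corresponding limits for the terms. Apply this to (2.3) and (2.5). ∎

### 2.2. Optimal values

Let $\sigma_N^2(x):=\operatorname{Var}[\hat g_N(x)]$ and $W_N(x):=(\hat g_N(x)-g(x))/\sigma_N(x)$. As this normalization requires, we take $0<\sigma_N(x)<\infty$ on $S^*$.

**Assumption A1.** For each $x\in X$, $\hat g_N(x)\to g(x)$ w.p.1.

**Assumption B2.** For each $x\in S^*$, $W_N(x)\xrightarrow{d}\mathrm{Normal}(0,1)$.

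**Theorem 2.5** ([4, Theorem 2.10]). *Suppose that A1 and A3 hold and that $\sigma_N(\cdot)$ has a constant value $\sigma_N^*$ on $S^*$. Then*

$$\frac{\hat\nu_N-\nu^*}{\sigma_N^*}-\min_{x\in S^*}W_N(x) \tag{2.6}$$

*is w.p.1 equal to zero for all large $N$, and so tends to zero in distribution. If B2 also holds and $S^*=\{x^*\}$, then $(\hat\nu_N-\nu^*)/\sigma_N(x^*)\xrightarrow{d}\mathrm{Normal}(0,1)$.*

*Proof.* Apply A1 at the finitely many points of Lemma 2.3. It follows that, w.p.1, $S_N\subset S^*$ for all large $N$. For such $N$ we have $\hat\nu_N=\min_{S^*}\hat g_N$, and (2.6) vanishes because $g=\nu^*$ on $S^*$. The last assertion follows, as in [4], from Slutsky's theorem. ∎

## 3. Comparison of the constants

Theorem 2.1 has the same formulas for $K$ and $\alpha$ as [4], but it chooses the points differently. We now check that the original points may be used as well. In fact, the covering condition is necessary for any argument that knows only the Lipschitz bound and the accuracy of finitely many values. Perturbations like the one below are standard in lower bounds for Lipschitz optimization; see, e.g., [1].

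**Proposition 3.1.** *Suppose that A2 holds. Let $d>0$, let $x_1,\dots,x_r\in X$ be indexed so that $g(x_1)=\min_kg(x_k)$, and define the possibly empty balls $B(x_k)$ by (2.1). The following are equivalent.*

(a) *The balls $B(x_1),\dots,B(x_r)$ cover $F$.*

(b) *No function $f:X\to\mathbb R$ with Lipschitz constant less than $\ell+d$ and with $\max_k|f(x_k)-g(x_k)|<d$ has a minimizer in $F$.*

*Proof.* The chain (2.2) does not use the optimality of $x_1$. With $f$ in place of $\hat g_N$, it shows that (a) implies (b).

Conversely, suppose that $y\in F$ lies in none of the balls. For some $t\in(0,d)$ close enough to $d$,

$$g(x_k)-g(x_1)-2t<(\ell+t)\|x_k-y\|\qquad\text{for all }k.$$

Put $m=g(x_1)+t$ and

$$f(x):=\max\big\{m,\ \min\{g(x),\ m+(\ell+t)\|x-y\|\}\big\}.$$

This function is $(\ell+t)$-Lipschitz, and $f\ge m=f(y)$. We have $f(x_k)\le\max\{m,g(x_k)\}\le g(x_k)+t$, while the choice of $t$ gives $f(x_k)\ge g(x_k)-t$. Thus (b) fails. ∎

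In [4], $\delta$ is chosen so that a uniform error below $\delta$ keeps the minimizers out of $F$. The points form an $\eta$-net of $X$, where $\eta=d/(\ell+d)$ and $d=\delta/3$. Any $f$ with the two bounds in (b) then satisfies

$$|f-g|<(\ell+d)\eta+d+\ell\eta\le\delta\quad\text{on }X,$$

so (b) holds. By the proposition, the original points satisfy (a) after reindexing. Applied to them, (2.2) and (2.3) return exactly the original $K$ and $\alpha$.

Theorem 2.1 also permits a larger tolerance. Suppose that $F\ne\emptyset$. The function $\max\{g-\Delta/2,\ \nu^*+\Delta/2\}$ is within $\Delta/2$ of $g$ and has a minimizer in $F$. Hence the choice in [4] forces $\delta\le\Delta/2$, and its exponent functions are evaluated at $d\le\Delta/6$. Theorem 2.1 allows every $d<\Delta/2$. A finer net with an unequal division of the error would give the same gain, but here no such adjustment is needed.

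## 4. Conclusions

Under the hypotheses of [4, Theorem 2.3], a sample minimizer can be far from $S^*$ only if one of finitely many fixed estimators has a large error. The balls (2.1) identify these estimators and the chain (2.2) proves the implication, so a union bound finishes the proof. For finite problems, and for piecewise linear problems with finitely many scenarios, the nonoptimal vertices take the place of the balls.

The applications in [4] to Latin hypercube and randomized quasi-Monte Carlo sampling combine these general theorems with pointwise estimates from the literature. We have not reproved those estimates, and the theorems above can be used with them without change.

## References

[1] F. Bachoc, T. Cesari, and S. Gerchinovitz, *Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates*, arXiv:2102.01977, 2021.

[2] C. Bouttier, T. Cesari, M. Ducoffe, and S. Gerchinovitz, *Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization*, arXiv:2002.02390, 2020.

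[3] L. Dai, C. H. Chen, and J. R. Birge, *Convergence properties of two-stage stochastic programming*, J. Optim. Theory Appl., 106 (2000), pp. 489–509.

[4] T. Homem-de-Mello, *On rates of convergence for stochastic optimization problems under non-independent and identically distributed sampling*, SIAM J. Optim., 19 (2008), pp. 524–551. Theorem numbers refer to the preprint, whose title has "non-i.i.d. sampling".

[5] Y. M. Kaniovski, A. J. King, and R. J.-B. Wets, *Probabilistic bounds (via large deviations) for the solutions of stochastic programming problems*, Ann. Oper. Res., 56 (1995), pp. 189–208.

[6] A. Kleywegt, A. Shapiro, and T. Homem-de-Mello, *The sample average approximation method for stochastic discrete optimization*, SIAM J. Optim., 12 (2001), pp. 479–502.

[7] H. D. Nguyen, J. Westerhout, and X. Guo, *On rates of convergence for sample average approximations without smoothness*, arXiv:2604.25153, 2026.

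[8] S. A. Piyavskii, *An algorithm for finding the absolute extremum of a function*, USSR Comput. Math. Math. Phys., 12 (1972), pp. 57–67.

[9] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming: Modeling and Theory*, SIAM, Philadelphia, 2009.

[10] A. Shapiro and T. Homem-de-Mello, *On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs*, SIAM J. Optim., 11 (2000), pp. 70–86.

[11] A. Shapiro and H. Xu, *Stochastic mathematical programs with equilibrium constraints, modelling and sample average approximation*, Optimization, 57 (2008), pp. 395–418.

[12] B. O. Shubert, *A sequential method seeking the global maximum of a function*, SIAM J. Numer. Anal., 9 (1972), pp. 379–388.

[13] L. Tian and J. O. Royset, *Lipschitzian SLLNs for random functions*, arXiv:2607.20411, 2026.

[14] A. Wald, *Note on the consistency of the maximum likelihood estimate*, Ann. Math. Statist., 20 (1949), pp. 595–601.

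[15] H. Xu, *Uniform exponential convergence of sample average random functions under general sampling with applications in stochastic programming*, J. Math. Anal. Appl., 368 (2010), pp. 692–710.

[16] W. Zhang and Y. Li, *Uniform exponential convergence of SAA with AMIS and asymptotics of its optimal value*, arXiv:2409.18818, 2024.
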